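# An elementary proof of the Comte–Merlevède oracle inequality for projection density estimators, under a bound on the number of models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Comte & Merlevède (2005, Theorem 7) state an oracle inequality for a penalized projection estimator of the bounded marginal density of an arithmetically β-mixing process sampled with a small step. Their proof combines Talagrand's inequality, Berbee's coupling and Viennet's covariance inequality. We give a proof that uses none of these, and rests instead on a short supermartingale computation. The original argument needs a bound on the number of models that its statement omits. We prove the theorem under a weaker bound, with the same mixing rates and sampling steps, and show that it is false when no bound is imposed. We also give a brief proof of the continuous time variance bound of order $1/T$ under their weak Castellana–Leadbetter condition, for any finite dimensional projection space.

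*Key Words:* absolute regularity, local time, model selection, projection estimator, sampling, supermartingale.

## 1 Introduction

### 1.1 The problem and the framework

Let $X=(X_t,\,t\in\mathbb R)$ be a real process whose variables all have the same density $f$. The aim is to estimate $f$ on a compact set $A$, from the path on $[0,T]$ or from the sample $X_\delta,\dots,X_{n\delta}$, in which case $T=n\delta$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L_2(A)$, whose elements are extended by zero outside $A$. We assume $f\in\mathbb L_2(A)$. The orthogonal projection on a subspace $S$ is $\Pi_S$, and $f_S=\Pi_Sf$.

The setting is that of Comte & Merlevède (2005), cited below as [CM]. Their class $\mathcal X$ consists of the processes for which $(X_s,X_t)$, $s\ne t$, has a measurable symmetric density $f_{|t-s|}$ depending only on the lag. With $g_u=f_u-f\otimes f$, their version of the condition of Castellana & Leadbetter (1986) is:

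**WCL** For some positive integrable function $k$, $\int_0^\infty|g_u(x,y)|\,du\le k(x)$ for all $x,y$.

Our main object is the one theorem of [CM], Theorem 7, which concerns the adaptive estimator in discrete time. We also treat the continuous time bound that gives that paper its title (its Propositions 2 and 4).

### 1.2 Some bibliographic remarks

The reduction of an oracle inequality to the control of an empirical process on sums of two models is due to Birgé & Massart (1997), and we keep it. For β-mixing data, Comte & Merlevède (2002) and [CM] obtain this control in three stages:

- the lemma of Berbee (1979) produces independent blocks;
- the inequality of Talagrand (1996) is applied to these blocks;
- the variances are bounded by the method of Viennet (1997), which [CM] extend in their Lemma 12 using quantile functions.

The later fixed step results of Lerasle (2009) and Asin & Johannes (2016) also rely on coupling and on Talagrand's inequality.

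Here Lemma 4 replaces the first two stages, and the third follows directly from the definition of β. The lemma has several antecedents. Applying a smooth function to the norm of a martingale is the method of Pinelis (1994). Rakhlin & Sridharan (2015) reduce such norms to scalar sums by pathwise inequalities. Janz (2026) proves a Bernstein inequality for Hilbert-valued martingales involving both the trace and the operator norm of the covariance. Agarwal & Duchi (2013) handle mixing through conditional total variation distances. Alternating blocks go back to Bernstein; see Yu (1994).

The contribution of Lemma 4 is to put the whole effect of dependence into one random compensator, shared by all the models. No result from these papers is used in our proofs.

### 1.3 Outline of the paper

Section 2 gives the continuous time bound under WCL. Section 3 states the oracle inequality, first with an explicit remainder and then, under a bound P4 on the number of models, in the form of [CM]. Section 4 explains where the original proof uses such a bound and shows that the statement fails without one. Section 5 contains the proofs.

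## 2 The projection estimator in continuous time

For a finite dimensional space $S\subset\mathbb L_2(A)$, let $\hat f_S$ minimize $\|h\|^2-\frac2T\int_0^Th(X_t)\,dt$ over $h\in S$.

**Proposition 1** *Let $X\in\mathcal X$ be measurable and satisfy* WCL. *Almost surely, the occupation measure of $(X_t)_{t\in[0,T]}$ has on $A$ a density $T\hat f$ belonging to $\mathbb L_2(A)$. For every finite dimensional $S$, we have $\hat f_S=\Pi_S\hat f$ and*

$$
\mathbb E\|\hat f_S-f\|^2\le\|f-f_S\|^2+\frac2T\int_Ak(x)\,dx. \tag{2.1}
$$

The risk is thus of order $1/T$ once the squared bias is. Inserting the usual approximation bound on Besov balls gives Proposition 2 of [CM], without its continuity assumption A3. Inequality (2.1) also gives their Proposition 4 without the localization assumption A4, since the constant $C_\varphi$ there is at least 1 by Schur's test.

## 3 The adaptive estimator for discretized processes

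### 3.1 Mixing assumptions

Given a σ-algebra $\mathcal G$ and a random vector $U$, let

$$
\tau(\mathcal G,U)=\sup_{C\text{ Borel}}\big|\mathbb P(U\in C\mid\mathcal G)-\mathbb P(U\in C)\big|\in[0,1],
$$

computed with a regular conditional law. One of the standard equivalent definitions of the absolute regularity coefficient is $\beta(\mathcal G,\sigma(U))=\mathbb E\,\tau(\mathcal G,U)$.

Suppose that $g(\omega,u)$ is $\mathcal G\otimes$Borel measurable and takes its values in an interval of length $w$. By the definition of total variation,

$$
\mathbb E\big[g(\cdot,U)\mid\mathcal G\big]\le\int g(\cdot,u)\,\mathbb P_U(du)+w\,\tau(\mathcal G,U). \tag{3.2}
$$

This is the only property of mixing that our upper bounds use.

For the process $X$, put

$$
\beta_u=\sup_{t\ge0}\beta\big(\sigma(X_s,s\le t),\sigma(X_s,s\ge t+u)\big),\qquad A_2=\int_0^\infty\beta_u\,du,\qquad B=\sum_{j\ge0}\beta_{j\delta}.
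$$

In [CM], $\beta_u$ and $B$ are written $\beta_u^*$ and $B_2(\delta_n)$. Since $\beta_u$ is nonincreasing and $\beta_0=1$,

$$
\max(1,A_2/\delta)\le B\le1+A_2/\delta. \tag{3.3}
$$

### 3.2 The oracle inequality

Let $(S_m)_{m\in\mathcal M_n}$ be subspaces of $\mathbb L_2(A)$ with dimensions $D_m$. The assumptions of [CM] are the following.

**P1** $1\le D_m\le n$ for every $m$.

**P2** $\|h\|_\infty\le\Phi_0\sqrt{\dim(S_m+S_{m'})}\,\|h\|$ for all $m,m'$ and all $h\in S_m+S_{m'}$.

**P3** For each $c>0$, $\sum_m\sqrt{D_m}\,e^{-c\sqrt{D_m}}\le\Sigma(c)<\infty$, with $\Sigma(c)$ independent of $n$.

Write $f_m=f_{S_m}$, and let $\hat f_m$ minimize $\gamma_n(h)=\|h\|^2-\frac2n\sum_{i=1}^nh(X_{i\delta})$ over $S_m$. The adaptive estimator is $\tilde f=\hat f_{\hat m}$, where $\hat m$ minimizes $\gamma_n(\hat f_m)+\mathrm{pen}(m)$ and

$$
\mathrm{pen}(m)=\kappa\,\Phi_0^2B\,D_m/n .
$$

**Theorem 2** *Let $n\ge3$, $1/n\le\delta\le1$ and $\kappa\ge2048$. Assume* P1–P3, *that $f\le F$ on $A$ for some $F>0$, and that $\beta_u\le(1+u)^{-(1+\theta)}$ for all $u\ge0$, with $\theta>3$.*

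1) *Set $\Lambda=\ln(n^2\,\mathrm{card}\,\mathcal M_n)$ and $\ell=\max\big(\delta,\sqrt{A_2T}/(2\Lambda)\big)$. Then*

$$
\mathbb E\|\tilde f-f\|^2\le\inf_{m\in\mathcal M_n}\Big(3\|f-f_m\|^2+4\kappa(1+A_2)\Phi_0^2\frac{D_m}{T}\Big)+\frac{K'}T+C\,\Phi_0^2\,n\beta_\ell, \tag{3.4}
$$

*where $C$ is numerical and $K'$ depends only on $\Phi_0$, $A_2$, $F$ and $\Sigma$.*

2) *Set $a_*=(\theta-3)/(2\theta)$. Suppose further that, for some constant $L$, we have $\delta^{-1}\le Ln^{a_*}$ and*

**P4** $\quad\ln\mathrm{card}\,\mathcal M_n\le L\,n^{a_*/2}$.

*Then, with $K'$ now depending also on $\theta$ and $L$,*

$$
\mathbb E\|\tilde f-f\|^2\le\inf_{m\in\mathcal M_n}\Big(3\|f-f_m\|^2+4\kappa(1+A_2)\Phi_0^2\frac{D_m}{T}\Big)+\frac{K'}T. \tag{3.5}
$$

Inequality (3.5) is inequality (3.22) of [CM], and both of their sampling schemes are covered. For $\delta=n^{-a}$ with $0<a<1/2$, their condition $\theta>3/(1-2a)$ is exactly $a<a_*$. For $\delta=\ln^{-2}n$, every $\theta>3$ is allowed. Assumption P4 holds for any collection of polynomial size, in particular for their trigonometric, piecewise polynomial and wavelet collections.

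**Remark 1.** When $\delta=\ln^{-2}n$, [CM] multiply the penalty by $1+A_2^{-2}$. Theorem 2 shows that this is unnecessary. If the factor is kept, it enters (3.5) through $\kappa$, just as it enters the original argument through $\mathrm{pen}(m)$.

**Remark 2.** For a collection of polynomial size, $\Lambda=O(\ln n)$. With $\delta=n^{-a}$ and $0\le a<1$, the last term of (3.4) is then $O(1/T)$ under the weaker condition $\theta>(3-a)/(1-a)$.

## 4 Condition P4: discussion and counter-example

Assumption P4 is absent from the statement in [CM], but their proof uses more than P4. In their Section 5.1, with blocks of length $[n^{1/2}]$, the bound for each $\mathbb E\,W^{d*}(m')$ contains a term of order $\exp(-c\,\delta^{-1/2})$ that does not decrease with $D_{m'}$. These terms are then added over $\mathcal M_n$. For their sum to be $O(1/T)$, one needs $\ln\mathrm{card}\,\mathcal M_n=O(\delta^{-1/2})$. This implies P4 in both sampling schemes, so Theorem 2 covers every case reached by that argument.

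Assumptions P1–P3 alone allow $\exp(o(\sqrt n))$ models, and this is too many.

**Proposition 3** *Fix $\theta>3$ and $\kappa>0$. Let $\delta=n^{-a}$ with $0<a<1/2$, or $\delta=\ln^{-2}n$. There exist*

- *a strictly stationary $X\in\mathcal X$, uniform on $A=[0,1]$, with $\beta_u\le(1+u)^{-(1+\theta)}$, and*
- *collections satisfying* P1–P3 *and containing the space of constants,*

*such that $\|\tilde f-f\|\to\infty$ in probability as $n\to\infty$.*

In this example the right-hand side of (3.5) is $O(1/T)$. Hence Theorem 7 of [CM], read literally, is false, and some restriction on the collection has to be added. We do not claim that the exponent in P4 is optimal.

## 5 Proofs

### 5.1 Proof of Theorem 2

We denote the Euclidean norm and scalar product by $|x|$ and $x\cdot y$. The following lemma requires no independence.

**Lemma 4** *Let $U_1,\dots,U_N$ be random vectors. Put $\mathcal G_k=\sigma(U_1,\dots,U_k)$, $\tau_k=\tau(\mathcal G_{k-1},U_k)$ and $R=\sum_k\tau_k$. Let $Y_k=y_k(U_k)$ be centered vectors of $\mathbb R^d$, and put $v_k=\sup_{|u|\le1}\mathbb E(u\cdot Y_k)^2$. If $b,r,v>0$ satisfy*

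$$
|y_k|\le b,\qquad\sum_k\mathbb E|Y_k|^2\le r^2,\qquad\sum_kv_k\le v,
$$

*then*

$$
\mathbb E\Big(\Big|\sum_kY_k\Big|-4r-3bR\Big)_+^2\le\frac{v^2}{r^2}\,e^{-r^2/v}+4b^2e^{-r/(2b)}.
$$

**Proof of Lemma 4.** Let $\psi(x)=\sqrt{r^2+|x|^2}$ and $\lambda=\min\big(r/v,\,1/(2b)\big)$. Fix $x$, put $u=x/\psi(x)$, and let $\Delta=\psi(x+y)-\psi(x)$ with $|y|\le b$. Then $|u|\le1$. Since $\psi$ is 1-Lipschitz and the square root is concave,

$$
|\Delta|\le b,\qquad\Delta\le u\cdot y+\frac{|y|^2}{2r}.
$$

Both $\lambda\Delta$ and $\lambda\,u\cdot y$ lie in $[-\frac12,\frac12]$, where $(e^t)'\le2$ and $e^t\le1+t+t^2$. Therefore

$$
e^{\lambda\Delta}\le1+\lambda\,u\cdot y+\lambda^2(u\cdot y)^2+\lambda|y|^2/r .
$$

Moreover, $e^{\lambda\Delta}$ stays in an interval of length $2\sinh(\lambda b)\le3\lambda b$.

Let $M_k=Y_1+\dots+Y_k$, and apply (3.2) with $x=M_{k-1}$ and $y=y_k(U_k)$. The linear term integrates to zero because $Y_k$ is centered, so

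$$
\mathbb E\big[e^{\lambda(\psi(M_k)-\psi(M_{k-1}))}\mid\mathcal G_{k-1}\big]\le1+c_k\le e^{c_k},\qquad c_k=\lambda^2v_k+\frac\lambda r\,\mathbb E|Y_k|^2+3\lambda b\,\tau_k .
$$

As $c_k$ is $\mathcal G_{k-1}$-measurable, $\exp(\lambda\psi(M_k)-c_1-\dots-c_k)$ is a supermartingale starting from $e^{\lambda r}$. Using $\psi(x)\ge|x|$ and $\lambda v\le r$, we obtain

$$
\mathbb E\,e^{\lambda(|M_N|-3bR)}\le e^{2\lambda r+\lambda^2v}\le e^{3\lambda r}.
$$

Since $t_+^2\le e^t$, the expectation in the lemma is at most $\lambda^{-2}e^{-\lambda r}$. This is one of the two terms of the stated bound. □

We now prove the theorem. Fix $m\in\mathcal M_n$.

**Step 1: the usual reduction.** Let $\nu(h)=\frac1n\sum_ih(X_{i\delta})-\langle f,h\rangle$, and let $Z_{m'}$ be the supremum of $\nu$ on the unit ball of $S_m+S_{m'}$. We have $\gamma_n(h)=\|h-f\|^2-\|f\|^2-2\nu(h)$. The inequality $\gamma_n(\tilde f)+\mathrm{pen}(\hat m)\le\gamma_n(f_m)+\mathrm{pen}(m)$ therefore gives

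$$
\|\tilde f-f\|^2\le\|f-f_m\|^2+2Z_{\hat m}\big(\|\tilde f-f\|+\|f-f_m\|\big)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).
$$

Applying $2Zt\le2Z^2+t^2/2$ twice yields

$$
\|\tilde f-f\|^2\le3\|f-f_m\|^2+8Z_{\hat m}^2+2\,\mathrm{pen}(m)-2\,\mathrm{pen}(\hat m). \tag{5.6}
$$

**Step 2: covariances.** Fix $m'$ and let $D=D_m+D_{m'}\le2n$. Let $\varphi=(\varphi_1,\dots,\varphi_d)$ be an orthonormal basis of $S_m+S_{m'}$. By P2, $|\varphi|^2\le\Phi_0^2D$, after a change on a null set if necessary. Put $\xi_i=\varphi(X_{i\delta})-\mathbb E\varphi(X_{i\delta})$, so that $Z_{m'}=|\frac1n\sum_i\xi_i|$.

Let $|u|\le1$. The functions $\varphi(x)\cdot\varphi(y)$ and $(u\cdot\varphi(x))(u\cdot\varphi(y))$ are bounded in absolute value by $\Phi_0^2D$. Taking expectations in (3.2) shows that $\mathbb E\,\xi_i\cdot\xi_j$ and $\mathbb E(u\cdot\xi_i)(u\cdot\xi_j)$ are both at most $2\Phi_0^2D\beta_{|i-j|\delta}$. The second is also at most $F$, by the Cauchy–Schwarz inequality, hence at most the geometric mean of its two bounds. Thus, for any set $I$ of indices,

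$$
\mathbb E\Big|\sum_{i\in I}\xi_i\Big|^2\le4\Phi_0^2DB\,\mathrm{card}\,I,\qquad
\mathbb E\Big(u\cdot\sum_{i\in I}\xi_i\Big)^2\le2\Phi_0\sqrt{2FD}\,B'\,\mathrm{card}\,I, \tag{5.7}
$$

where $B'=\sum_{j\ge0}\sqrt{\beta_{j\delta}}$.

Since $\sqrt{\beta_u}\le(1+u)^{-2}$, we have $B\le B'\le2/\delta$. By (3.3), $B'\le\rho B$ with $\rho=2/A_2$. If $A_2=0$, then $B'=B=1$ and we take $\rho=1$.

**Step 3: blocks.** Let $q=\max\big(1,\lfloor\sqrt{nB}/(2\Lambda)\rfloor\big)$. Then $q\le n$ because $B\le2n$, and $(q+1)\delta\ge\ell$ by (3.3). Cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last one possibly shorter.

Let $I_1,\dots,I_N$ be the blocks whose rank has a given parity $e\in\{0,1\}$, so that $N\le n/q$. Put

$$
U_k=(X_{i\delta})_{i\in I_k},\qquad Y_k=\frac1n\sum_{i\in I_k}\xi_i .
$$

The compensator $R_e$ of Lemma 4 depends only on the $U_k$, and so *not on $m'$*. Successive $U_k$ are separated by a time $(q+1)\delta$, whence $\mathbb E\tau_k\le\beta_\ell$. As $R_e\le N$,

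$$
\mathbb ER_e^2\le N\,\mathbb ER_e\le(n/q)^2\beta_\ell. \tag{5.8}
$$

By (5.7), Lemma 4 applies with

$$
r=r_{m'}=2\Phi_0\sqrt{\frac{BD}n},\qquad b=\frac{2\Phi_0\sqrt D\,q}n,\qquad v=\frac{r^2}{c\sqrt D},\qquad\text{where } c=\frac{\Phi_0}\rho\sqrt{\frac2F}.
$$

Note that $b\le\bar b:=\Phi_0q\sqrt{8/n}$. For $W_{e,m'}=\big(|\sum_kY_k|-4r_{m'}-3\bar bR_e\big)_+$, the lemma gives

$$
\mathbb EW_{e,m'}^2\le\frac{8\Phi_0^2}{c^2T}\,e^{-c\sqrt{D_{m'}}}+32\Phi_0^2\,\frac{q^2}n\,e^{-\sqrt{nB}/(2q)}.
$$

We add these bounds over $m'$. The first terms are handled by P3. For the second terms there are two cases.

- If $q>1$, then $e^{-\sqrt{nB}/(2q)}\le e^{-\Lambda}=1/(n^2\,\mathrm{card}\,\mathcal M_n)$, and $q^2/n\le n$.
- If $q=1$, then $e^{-\sqrt{nB}/2}\le e^{-\sqrt{D_{m'}}/2}$, and P3 applies again.

In both cases,

$$
\sum_{m'}\mathbb EW_{e,m'}^2\le\frac{8\Phi_0^2\,\Sigma(c)}{c^2T}+\frac{32\Phi_0^2\big(1+\Sigma(1/2)\big)}n. \tag{5.9}
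$$

**Step 4: conclusion.** Adding the two parities gives, for every $m'$,

$$
Z_{m'}\le8r_{m'}+\Gamma,\qquad\Gamma=\sum_{e=0,1}\Big(3\bar bR_e+\max_{m''}W_{e,m''}\Big).
$$

Since $\kappa\ge2048$,

$$
8Z_{\hat m}^2\le1024\,r_{\hat m}^2+16\Gamma^2\le2\,\mathrm{pen}(m)+2\,\mathrm{pen}(\hat m)+16\Gamma^2 .
$$

Then (5.6) becomes

$$
\|\tilde f-f\|^2\le3\|f-f_m\|^2+4\,\mathrm{pen}(m)+16\Gamma^2 .
$$

By (5.8), $\bar b^2\,\mathbb ER_e^2\le8\Phi_0^2n\beta_\ell$. Together with (5.9) and $T\le n$, this gives $16\,\mathbb E\Gamma^2\le K'/T+C\Phi_0^2n\beta_\ell$. Finally, $B/n\le(1+A_2)/T$ by (3.3). This proves (3.4).

For part 2, there is nothing more to prove if $A_2=0$, since then $\beta_\ell=0$. Otherwise $\Lambda=O(n^{a_*/2})$ and $T\ge n^{1-a_*}/L$, so that

$$
T\,n\beta_\ell\le n\,T^{(1-\theta)/2}\Big(\frac{2\Lambda}{\sqrt{A_2}}\Big)^{1+\theta}=O\big(n^{(3-\theta)/2+\theta a_*}\big)=O(1).
$$

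The implied constants depend only on $\theta$, $L$ and $A_2$, and (3.5) follows. □

### 5.2 Proof of Proposition 1

We use the classical differentiation of a measure along dyadic partitions. For a Borel set $I\subset A$ of Lebesgue measure $|I|$, put $\nu_T(I)=\frac1T\int_0^T\mathbf 1_I(X_t)\,dt-\int_If$. By WCL,

$$
\mathbb E\,\nu_T(I)^2=\frac2{T^2}\int_0^T(T-u)\iint_{I\times I}g_u(x,y)\,dx\,dy\,du\le\frac2T\,|I|\int_Ik .
$$

Call *cells of level $j$* the sets $A\cap[i2^{-j},(i+1)2^{-j}[$. Almost surely, $\nu_T$ vanishes on all cells of measure zero. Let $e_j$ be equal to $\nu_T(I)/|I|$ on each remaining cell $I$ of level $j$. Adding the previous bound over these cells gives $\mathbb E\|e_j\|^2\le\frac2T\int_Ak$.

For each path, $e_j$ is the projection of $e_{j+1}$ on the step functions of level $j$. The increments of $(e_j)$ are thus orthogonal, and $\|e_j\|$ is nondecreasing. By monotone convergence, $e_j$ converges almost surely in $\mathbb L_2(A)$ to a limit $e$ with $\mathbb E\|e\|^2\le\frac2T\int_Ak$.

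Put $\hat f=f+e$. The measure $T\hat f(x)\,dx$ agrees with the occupation measure on all cells, hence on all Borel subsets of $A$. The contrast is therefore $\|h\|^2-2\langle h,\hat f\rangle$, and its minimizer on $S$ is $\Pi_S\hat f$. Finally,

$$
\|\hat f_S-f\|^2=\|f-f_S\|^2+\|\Pi_Se\|^2\le\|f-f_S\|^2+\|e\|^2,
$$

which gives (2.1). □

### 5.3 Proof of Proposition 3

We use Dirichlet's theorem on simultaneous approximation: *for real numbers $x_1,\dots,x_d$ and an integer $Q\ge1$, there is an integer $1\le m\le Q^d$ such that every $mx_j$ is within $1/Q$ of an integer.*

**The process.** Take a Poisson process $(t_j)$ on $\mathbb R$ with rate $\mu=1+\theta$. Attach to its points independent variables $\zeta_j$, uniform on $[0,1]$, and $V_j$, standard Gaussian. Define

$$
X_t=\zeta_j+(t-t_j)V_j\pmod 1,\qquad t_j\le t<t_{j+1}.
$$

This process is strictly stationary with $f=1$ on $[0,1]$. The pair $(X_0,X_u)$ has density $1-e^{-\mu u}+e^{-\mu u}w_u(y-x)$, where $w_u$ is the periodized $\mathcal N(0,u^2)$ density. Hence $X\in\mathcal X$.

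Resampling all marked points up to time $t$ gives a copy of $X$ that is independent of $(X_s)_{s\le t}$. This copy agrees with $X$ from time $t+u$ on, unless $]t,t+u]$ contains no point. So $\beta_u\le e^{-\mu u}\le(1+u)^{-(1+\theta)}$.

**The models.** Let $p=\lceil\delta^{1/4}\sqrt n/\ln n\rceil$ and

$$
S_m=\mathrm{span}\{\cos(2\pi jmx):0\le j<n\},\qquad0\le m\le n^{6p}.
$$

The space $S_0$ consists of the constants, and the others have dimension $n$, so P1 holds. Each $S_m+S_{m'}$ is spanned by part of the cosine basis, so P2 holds with $\Phi_0=\sqrt2$. Since $p\ln n=o(\sqrt n)$, P3 holds as well.

**A model that overfits.** In both sampling schemes, $T\ge n^{1/2+\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Fix $0<\eta<\varepsilon/\mu$. Form $\lfloor n/s\rfloor$ disjoint runs of $s=\lceil\eta\,\delta^{-1}\ln n\rceil$ consecutive sampling times. Call a run *quiet* if no Poisson point falls between its first and last times.

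The runs are quiet independently, each with probability at least $n^{-\mu\eta}$. The number of quiet runs is thus binomial, with mean at least $\sqrt n$ for large $n$, while $p=o(\sqrt n)$. With probability tending to 1, there are at least $p$ quiet runs. We work on this event and select $p$ of them.

In a quiet run the observations are $x+iz\pmod1$, $0\le i<s$, for two real numbers $x$ and $z$. Apply Dirichlet's theorem to these $2p$ numbers with $Q=n^3$. It gives $1\le m\le n^{6p}$ such that $mX_{i\delta}$ is within $s/n^3\le n^{-2}$ of an integer for all $ps$ selected observations.

Consider the dilated Fejér kernel

$$
h(x)=\frac1n\Big|\sum_{j=0}^{n-1}e^{2\pi\mathrm ijmx}\Big|^2=1+2\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\cos(2\pi jmx)\in S_m .
$$

We have $0\le h\le n$ and $\int_0^1h=1$, so $\|h\|^2\le n$. For $n\ge6$, each cosine is at least $1/2$ at the selected observations, so $h\ge n/2$ there. Consequently $\langle\hat f_m,h\rangle=\frac1n\sum_ih(X_{i\delta})\ge ps/2$, and

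$$
\|\hat f_m\|^2\ge\frac{(ps)^2}{4n}\ge\frac{\eta^2}4\,\delta^{-3/2}.
$$

On the other hand, $\mathrm{pen}(m)=2\kappa B\le4\kappa/\delta$. Since $\gamma_n(\hat f_{m'})=-\|\hat f_{m'}\|^2$ for every $m'$, the definition of $\hat m$ gives

$$
\|\tilde f\|^2\ge\|\hat f_m\|^2-\mathrm{pen}(m)\ge\frac{\eta^2}4\,\delta^{-3/2}-4\kappa\,\delta^{-1}\longrightarrow\infty .
$$

As $\|f\|=1$, the proposition follows. □

## References

Agarwal A., Duchi J.C., 2013. The generalization ability of online algorithms for dependent data. IEEE Trans. Inform. Theory, 59, 573-587.

Asin N., Johannes J., 2016. Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531.

Berbee H.C.P., 1979. *Random walks with stationary increments and renewal theory.* Math. Centre Tracts, Amsterdam.

Birgé L., Massart P., 1997. From model selection to adaptive estimation. In *Festschrift for Lucien Le Cam*, 55-87, Springer, New York.

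Castellana J.V., Leadbetter M.R., 1986. On smoothed probability density estimation for stationary processes. Stoch. Proc. Appl., 21, 179-193.

Comte F., Merlevède F., 2002. Adaptive estimation of the stationary density of discrete and continuous time mixing processes. ESAIM P&S, 6, 211-238.

Comte F., Merlevède F., 2005. Super optimal rates for nonparametric density estimation via projection estimators. Stoch. Proc. Appl., 115, 797-826. Statements and numbering are those of the preprint revised in September 2004.

Janz D., 2026. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Lerasle M., 2009. Adaptive density estimation of stationary β-mixing and τ-mixing processes. Math. Methods Statist., 18, 59-83.

Pinelis I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 22, 1679-1706.

Rakhlin A., Sridharan K., 2015. On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

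Talagrand M., 1996. New concentration inequalities in product spaces. Invent. Math., 126, 505-563.

Viennet G., 1997. Inequalities for absolutely regular sequences: application to density estimation. Probab. Th. Rel. Fields, 107, 467-492.

Yu B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. Ann. Probab., 22, 94-116.
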